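# Ordering Multiple Importance Sampling Schemes by Conditioning

Claude

*Autonomous unpublished manuscript*

*Abstract*: When importance sampling uses several proposal densities, a sample can be weighted by its own proposal, by the mixture of the proposals not used earlier, or by the mixture of all proposals. Mukerjee and Elvira (2022) proved that the variances of the three resulting estimators are non-increasing in this order, for any number of proposals. Their proof passes through an exact variance formula obtained by combinatorial arguments. We give a short proof that needs no variance formula and no counting: term by term, each estimator is a conditional expectation of the one before it. The other two theorems of their paper then take a few lines each. We also give a counterexample to the inequality that they left open.

## 1. Introduction

Importance sampling estimates an integral by drawing from a proposal density and dividing the integrand by that density. In multiple importance sampling (MIS), there are $N$ proposals, and one has to decide both how they are selected and what goes into the denominator (Veach and Guibas, 1995; Owen and Zhou, 2000). Elvira et al. (2019) organized these choices into the schemes N1, N2, N3, which select without replacement, and R1, R2, R3, which select with replacement. They compared the variances of N1, N3, R1 and R3 for every $N$; see Klebanov et al. (2026, Theorem 4.2) for a recent extension to mixture targets. Their comparisons involving N2 and R2 were confined to $N=2$.

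The main result of Mukerjee and Elvira (2022), hereafter ME, places the variance of N2 between those of N1 and N3 for every $N$. To prove it, ME condition on the whole order of selection and obtain the variance of N2 in six steps, by counting ordered tuples and cancelling a term between the two parts of a variance decomposition. They then compare this formula with known formulae for N1 and N3, using subset counts and two applications of the inequality between arithmetic and harmonic means. We know of no other proof.

The proof given here evaluates none of the three variances. Bayes' formula shows that the $n$th terms of N1, N2 and N3 are successive conditional expectations, so their variances are ordered. Such a termwise ordering does not in general pass to sums, because of the covariances. Here it does, since the terms of N1 and of N2 are uncorrelated, while those of N3 are independent once they are listed by proposal.

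The tools are standard. The use of mixture weights as a Rao–Blackwellization appears in Douc et al. (2007) and Medina-Aguayo and Everitt (2019). The absence of correlation between conditionally unbiased terms is familiar from adaptive importance sampling (Delyon and Portier, 2018; Owen and Zhou, 2019), and Step 5 of ME uses a version of it for the conditional means of the terms. Elvira et al. (2019) introduced the denominator of N2 as the density of a sample given the past, and our treatment of N3 is the usual argument for stratified sampling. What we add is the observation that N2 is a termwise Rao–Blackwellization lying between N1 and N3, and that this gives the ordering directly. Theorems 1–3 below are those of ME, with the same numbering. No result from the papers cited is assumed in the proofs.

## 2. Selection strategies

Let $u$ be an integrable real function on a space $\mathcal X$, and let $I=\int u(x)\,dx$ be the quantity to be estimated. The proposal densities $q_1,\dots,q_N$ on $\mathcal X$ need not be distinct. An index vector $j=(j_1,\dots,j_N)$ is chosen by one of the following rules.

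(a) Random selection with replacement (RSWR): $j$ is uniform on $\{1,\dots,N\}^N$.

(b) Random selection without replacement (RSWoR): $j$ is uniform on the permutations of $(1,\dots,N)$.

(c) Deterministic selection without replacement (DSWoR): $j_n=n$ for each $n$.

Conditionally on $j$, the samples $X_1,\dots,X_N$ are independent, and $X_n$ has density $q_{j_n}$.

For each $k$, we assume that $q_k>0$ wherever $u\ne0$, and that $\int\{u^2(x)/q_k(x)\}\,dx<\infty$. The first is the usual support condition, on which the formulae of ME tacitly rely. The second is their assumption that the variances exist. A ratio with numerator zero is read as zero, so that $q_k\cdot(u/q_k)=u$ everywhere.

## 3. Index selection without replacement

For a nonempty set $a\subseteq\{1,\dots,N\}$, let $\xi_a=(1/|a|)\sum_{k\in a}q_k$, and write $\psi=\xi_{\{1,\dots,N\}}$. Let

$$H_n=(j_1,X_1,\dots,j_{n-1},X_{n-1}),\qquad U_n=\{1,\dots,N\}\setminus\{j_1,\dots,j_{n-1}\}$$

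be the history before the $n$th draw and the set of indices still available for that draw. The estimator of scheme N$i$ $(i=1,2,3)$ is $\hat I_{Ni}=(1/N)\sum_{n=1}^N Y_{in}$, where

$$Y_{1n}=\frac{u(X_n)}{q_{j_n}(X_n)},\qquad Y_{2n}=\frac{u(X_n)}{\xi_{U_n}(X_n)},\qquad Y_{3n}=\frac{u(X_n)}{\psi(X_n)}. \tag{1}$$

Scheme N2 uses RSWoR, while N1 and N3 may use either RSWoR or DSWoR. This choice is immaterial. Indeed, let $Z_k$ be the sample drawn from $q_k$. Under either rule, $Z_1,\dots,Z_N$ are independent with densities $q_1,\dots,q_N$, because this is so given any value of $j$, and

$$\hat I_{N1}=\frac1N\sum_{k=1}^N\frac{u(Z_k)}{q_k(Z_k)},\qquad \hat I_{N3}=\frac1N\sum_{k=1}^N\frac{u(Z_k)}{\psi(Z_k)}. \tag{2}$$

We may therefore compute all three estimators from one sample drawn under RSWoR. They are then related by the following proposition, which is proved in the appendix along with the theorems.

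**Proposition 1**. *Under* RSWoR, *the following hold.*

(i) $Y_{2n}=E(Y_{1n}\mid H_n,X_n)$ *and* $Y_{3n}=E(Y_{2n}\mid X_n)$, *for every* $n$.

(ii) *Every term in* (1) *has mean* $I$. *For* $i=1$ *and for* $i=2$, *the terms* $Y_{i1},\dots,Y_{iN}$ *are uncorrelated.*

Part (ii) yields the variance formula of ME. Let $A_n$ be the family of subsets of $\{1,\dots,N\}$ with $N-n+1$ elements.

**Theorem 1**. *Under* RSWoR, *the estimator* $\hat I_{N2}$ *is unbiased for* $I$, *with*

$$\operatorname{var}(\hat I_{N2})=\frac1{N^2}\sum_{n=1}^N\binom{N}{n-1}^{-1}\sum_{a\in A_n}\int\frac{u^2(x)}{\xi_a(x)}\,dx-\frac{I^2}{N}.$$

The main result follows from Proposition 1 without any use of this formula.

**Theorem 2**. *For every* $N$ *and all* $u,q_1,\dots,q_N$ *as in Section 2,*

$$\operatorname{var}(\hat I_{N1})\ge\operatorname{var}(\hat I_{N2})\ge\operatorname{var}(\hat I_{N3}).$$

The support condition cannot be dropped here. If $N=2$, the densities $q_1,q_2$ have disjoint supports, and $u=q_1$, then $\hat I_{N1}$ is constant, whereas $\hat I_{N2}$ takes the values $1$ and $1/2$ with equal probability.

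## 4. Random index selection with replacement

Under RSWR, put $\bar q_j=(1/N)\sum_{n=1}^N q_{j_n}$. The remaining three estimators are

$$\hat I_{R1}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{q_{j_n}(X_n)},\qquad \hat I_{R2}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{\bar q_j(X_n)},\qquad \hat I_{R3}=\frac1N\sum_{n=1}^N\frac{u(X_n)}{\psi(X_n)}.$$

The pairs $(j_n,X_n)$ are now independent, and each has the same law as under RSWoR. Hence $N^2\operatorname{var}(\hat I_{Ri})=\sum_n\operatorname{var}(Y_{in})$ for $i=1,3$. The two displays (A.2) and (A.3) that prove Theorem 2 therefore also give the longer chain noted by ME,

$$\operatorname{var}(\hat I_{R1})=\operatorname{var}(\hat I_{N1})\ge\operatorname{var}(\hat I_{N2})\ge\operatorname{var}(\hat I_{R3})\ge\operatorname{var}(\hat I_{N3}).$$

Their result on R2 is obtained by applying Theorem 2 to the proposals that happen to be selected.

**Theorem 3**. *For every* $N$ *and all* $u,q_1,\dots,q_N$ *as in Section 2,*

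$$\operatorname{var}(\hat I_{R1})\ge\operatorname{var}(\hat I_{R2}).$$

On computational evidence, ME suggested that the inequality $\operatorname{var}(\hat I_{R2})\ge\operatorname{var}(\hat I_{N3})$, known for $N=2$, holds for all $N$. The two densities of their Example 1, with one of them repeated, show that it does not.

**Example 1**. Take $\mathcal X=[0,2]$, $N=10$, and $b\in(0,1)$ with $b(1-b)=1/104$, so that $(2b-1)^2=100\,b(1-b)$. Let $q$ equal $b$ on $[0,1]$ and $1-b$ on $(1,2]$, and let $p=1-q$. Set $u=q_1=\dots=q_9=q$ and $q_{10}=p$.

Given a vector $j$ with exactly $k$ entries equal to 10, we have $\hat I_{R2}=\sum_n h_k(X_n)$, where $h_k=q/\{(10-k)q+kp\}$. The function $h_k$ is constant on each half of $\mathcal X$, and its two values differ by

$$\frac{k(2b-1)}{100\,b(1-b)+k(10-k)(2b-1)^2}=\frac{k}{(2b-1)\{1+k(10-k)\}}.$$

The indicator of $[0,1]$ has variance $b(1-b)$ under both $q$ and $p$. So the conditional variance of $\hat I_{R2}$ is

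$$w_k=\frac1{10}\left\{\frac{k}{1+k(10-k)}\right\}^2,$$

and its conditional mean is $\int h_k(x)\{(10-k)q(x)+kp(x)\}\,dx=I$. Scheme N3 is the case $k=1$, while under RSWR the number $k$ is binomial with parameters $10$ and $1/10$. Thus

$$\frac{\operatorname{var}(\hat I_{R2})}{\operatorname{var}(\hat I_{N3})}=\sum_{k=1}^{10}\binom{10}{k}\frac{9^{10-k}}{10^{10}}\left\{\frac{10k}{1+k(10-k)}\right\}^2.$$

The first five terms are below $0.39$, $0.27$, $0.11$, $0.03$ and $0.006$, and each of the last five is below $0.001$. The ratio is therefore less than $0.82$. □

We have not determined the smallest $N$ for which R2 can have a smaller variance than N3.

## Appendix: Proofs of theorems

*Proof of Proposition 1*.

<u>Step 1</u> (Bayes' formula) Given $H_n$, the index $j_n$ is uniform on $U_n$, and $X_n$ is then drawn from $q_{j_n}$. So $X_n$ has conditional density $\xi_{U_n}$, and once $X_n$ is also observed, the probability that $j_n=k$ is proportional to $q_k(X_n)$, for $k\in U_n$. Hence, almost surely,

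$$E(Y_{1n}\mid H_n,X_n)=\sum_{k\in U_n}\frac{q_k(X_n)}{|U_n|\,\xi_{U_n}(X_n)}\cdot\frac{u(X_n)}{q_k(X_n)}=\frac{u(X_n)}{\xi_{U_n}(X_n)}=Y_{2n}. \tag{A.1}$$

Without conditioning on $H_n$, the index $j_n$ is uniform on $\{1,\dots,N\}$, and the same calculation gives $E(Y_{1n}\mid X_n)=Y_{3n}$. Taking expectations given $X_n$ in (A.1) now completes the proof of (i).

<u>Step 2</u> (means and covariances) We have $E(Y_{1n}\mid H_n,j_n)=\int u(x)\,dx=I$. By (i), it follows that $E(Y_{1n}\mid H_n)=E(Y_{2n}\mid H_n)=I$ and $E(Y_{3n})=I$. For $i=1,2$ and $m<n$, the term $Y_{im}$ is a function of $H_n$, so

$$\operatorname{cov}(Y_{im},Y_{in})=E\{(Y_{im}-I)\,E(Y_{in}-I\mid H_n)\}=0.$$

These moments exist because $Y_{1n}$ is square integrable by assumption, and hence so are its conditional expectations. □

*Proof of Theorem 1*. By Proposition 1(ii), $\hat I_{N2}$ has mean $I$ and variance $(1/N^2)\sum_n\{E(Y_{2n}^2)-I^2\}$. Since $X_n$ has density $\xi_{U_n}$ given $H_n$, we have $E(Y_{2n}^2\mid H_n)=\int\{u^2(x)/\xi_{U_n}(x)\}\,dx$. It remains to average over $U_n$, which by symmetry is uniform on the $\binom N{n-1}$ members of $A_n$. □

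*Proof of Theorem 2*. Taking a conditional expectation cannot increase variance, so Proposition 1(i) gives $\operatorname{var}(Y_{1n})\ge\operatorname{var}(Y_{2n})\ge\operatorname{var}(Y_{3n})$. Summing over $n$ and using Proposition 1(ii),

$$N^2\operatorname{var}(\hat I_{N1})\ \ge\ N^2\operatorname{var}(\hat I_{N2})\ \ge\ \sum_{n=1}^N\operatorname{var}(Y_{3n}). \tag{A.2}$$

Put $f=u/\psi$. Each $Y_{3n}=f(X_n)$ has mean $I$, and $X_1,\dots,X_N$ is a rearrangement of the independent variables $Z_1,\dots,Z_N$ in (2). Therefore

$$\sum_{n=1}^N\operatorname{var}(Y_{3n})=E\sum_{k=1}^N\{f(Z_k)-I\}^2\ \ge\ \sum_{k=1}^N\operatorname{var}\{f(Z_k)\}=N^2\operatorname{var}(\hat I_{N3}). \tag{A.3}$$

Together, (A.2) and (A.3) prove the theorem. □

*Proof of Theorem 3*. Given $j$, the estimators $\hat I_{R1}$ and $\hat I_{R2}$ are those of N1 and N3 for the list of proposals $q_{j_1},\dots,q_{j_N}$. By Theorem 2, $\operatorname{var}(\hat I_{R1}\mid j)\ge\operatorname{var}(\hat I_{R2}\mid j)$. By Proposition 1(ii), both conditional means equal $I$ for every $j$. Each variance is thus the expectation of the corresponding conditional variance, and averaging over $j$ gives the result. □

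## References

Delyon, B. and Portier, F. (2018). Asymptotic optimality of adaptive importance sampling. *arXiv*:1806.00989.

Douc, R., Guillin, A., Marin, J.-M. and Robert, C.P. (2007). Convergence of adaptive mixtures of importance sampling schemes. *The Annals of Statistics* **35**, 420-448.

Elvira, V., Martino, L., Luengo, D. and Bugallo, M.F. (2019). Generalized multiple importance sampling. *Statistical Science* **34**, 129-155.

Klebanov, I., Schillings, C. and Wrischnig, D. (2026). Mixture-weighted ensemble Kalman filter with quasi-Monte Carlo transport. *arXiv*:2601.18992.

Medina-Aguayo, F.J. and Everitt, R.G. (2019). Revisiting the balance heuristic for estimating normalising constants. *arXiv*:1908.06514.

Mukerjee, R. and Elvira, V. (2022). Variance analysis of multiple importance sampling schemes. *arXiv*:2207.04187.

Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *Journal of the American Statistical Association* **95**, 135-143.

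Owen, A.B. and Zhou, Y. (2019). The square root rule for adaptive importance sampling. *arXiv*:1901.02976.

Veach, E. and Guibas, L.J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In: *Proceedings of SIGGRAPH '95*, pp. 419-428.
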